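\documentclass[12pt]{article}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{problem}{Problem}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\newcommand{\N}{{\mathbb N}}
\newcommand{\Z}{{\mathbb Z}}
\newcommand{\bu}{\bullet}
\newcommand{\drow}{d_{\mathrm{row}}}

\title{Markov subbases for incomplete contingency tables with positive margins}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study Markov subbases for two-way contingency tables with structural zeros
under the quasi-independence model. Rapallo and Yoshida asked for which
patterns of structural zeros the basic $2\times 2$ moves connect all tables
with the same positive margins. We show that this property is coNP-hard to
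decide, so no condition for it can be checked in polynomial time unless
$\mathrm{P}=\mathrm{NP}$. Our main theorem describes the obstruction, for every
pattern, up to a factor of three. If $d$ is the least degree of moves that
connect all fibers with positive margins, and $h$ is the least degree of moves
that generate the lattices of certain explicit subtables, then $h\le d\le 3h$.
A $12\times 12$ pattern has $h=2<d$. We also give exact necessary and
sufficient conditions in two cases: when only the row sums are assumed
positive, and when each row and column has few structural zeros.

{\bf keywords}: Structural zeros, Markov subbasis, positive margins,
quasi-independence
\end{abstract}

\section{Introduction}

Exact conditional tests for contingency tables are often carried out by a
random walk on the fiber, the set of tables with the observed margins. A Markov
basis \citep{DS} is a set of moves that connects every fiber. For two-way
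tables with structural zeros, \citet{AT} determined the minimal Markov basis
under quasi-independence. Its elements are the chordless cycles in the
bipartite graph of the cells that are not structural zeros (see also
\citealp{OH}). There may be exponentially many of them, and their degree may be
as large as the number of rows.

Observed tables usually have positive margins, and then a much smaller set of
moves, a Markov subbasis in the sense of \citet{CDS}, may be enough. Results of
this kind are known for three-way tables \citep{BB,CDY}, for logistic
regression \citep{HTY} and for graphical models \citep{KRS}. See \citet{Y} for
a survey of open questions. \citet{AT} showed that the basic $2\times 2$ moves
suffice for positive margins when the structural zeros lie on the diagonal and
there are at least four rows and four columns. \citet[Problem 1]{RY} asked for
a necessary and sufficient condition on an arbitrary set of structural zeros.

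The general criteria of \citet{CDY} and \citet{KRS} require ideal quotients or
a primary decomposition, computed separately for each pattern. More is known
about the single fiber with all margins equal to one, whose tables are perfect
matchings. \citet{DJM} found the largest hereditary class of graphs on which
basic moves connect this fiber, \citet{KL} studied minimum degree conditions,
and \citet{Bon} proved that it is PSPACE-complete to decide whether two given
matchings are connected. These results do not settle the question of Rapallo
and Yoshida, which concerns all positive margins at once.

Let $d$ be the least degree of moves that connect all fibers with positive
margins, so that the question is when $d=2$. Our results are as follows.
\begin{enumerate}
\item[(i)] For every pattern, $h\le d\le 3h$, where $h$ is defined by lattice
generation alone (Theorem \ref{main}). Thus the requirement that the walk stay
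nonnegative costs at most a factor of three in the degree.
\item[(ii)] The condition $h=2$ is necessary but not sufficient for $d=2$
(Theorem \ref{lock}).
\item[(iii)] If only the row sums are assumed positive, the least degree is
given by an exact combinatorial formula (Theorem \ref{rows}).
\item[(iv)] If each row and column has few structural zeros, then $d$ is
determined exactly by small subtables, one for each structural zero (Theorem
\ref{sparse}). The result of Aoki and Takemura is the first case.
\item[(v)] Deciding whether $d=2$ is coNP-hard (Theorem \ref{hard}).
\end{enumerate}
We do not obtain an exact combinatorial description of all patterns with $d=2$.
By (v), no such description can be checked in polynomial time unless
$\mathrm{P}=\mathrm{NP}$.

Section \ref{recalls} fixes the notation. Section \ref{sec-main} contains the
main theorem, and Section \ref{sec-lock} the pattern with $h<d$. Section
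\ref{sec-exact} gives the two exact conditions. In Section \ref{sec-hard} we
prove the hardness result and state an open problem.

\section{Incomplete contingency tables and Markov subbases} \label{recalls}

Consider $I\times J$ tables with a set ${\mathcal X}_0$ of structural zeros.
The \emph{pattern} is the bipartite graph $G$ whose vertices are the rows and
the columns, and whose edge set $E$ consists of the cells outside
${\mathcal X}_0$. Isolated vertices are always discarded. We write $N(U)$ for
the set of neighbors of a set $U$ of vertices.

A \emph{table} is a vector $x\in\N^E$, and it is \emph{positive} if all its row
and column sums are positive. A \emph{move} is a vector $z\in\Z^E$ with zero
margins. Its \emph{degree} is $\|z\|/2$, where $\|\cdot\|$ is the $\ell_1$
norm. The moves form the \emph{lattice} of $G$. A set of moves \emph{connects}
two tables if one can pass from one to the other by adding and subtracting
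these moves, with no negative entry along the way.

For a walk $P$ in $G$, let $[P]\in\Z^E$ record $+1$ for each step from a row to
a column and $-1$ for each step from a column to a row. If $P$ is closed, then
$[P]$ is a move. An oriented cycle $C$ of length $2m$, or its move $[C]$, is a
\emph{loop of degree} $m$. The \emph{basic moves} are the loops of degree two.
Every move is a sum of loops without cancellation. Therefore
\begin{equation} \label{close}
\begin{array}{c}
\mbox{two tables $x,y$ in the same fiber with $\|x-y\|<2m$}\\
\mbox{are connected by loops of degree less than $m$.}
\end{array}
\end{equation}

\begin{definition}
Let $d(G)$ be the least $k\ge 2$ such that the loops of degree at most $k$
connect every fiber of positive tables. Let $\drow(G)$ be defined in the same
way for all fibers with positive row sums.
\end{definition}

Clearly $d(G)\le\drow(G)$. By \eqref{close}, allowing arbitrary moves of degree
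at most $k$ would not change these numbers.

\begin{remark}
\citet{RY} also consider positive upper bounds on all cells outside
${\mathcal X}_0$. If connectivity is required for all such bounds, then
positive margins do not help: loops of degree at most $k$ suffice if and only
if $G$ has no chordless loop of degree greater than $k$. Indeed, a chord splits
a loop into two shorter loops that change the chord in opposite directions, and
one of the two can be applied first. (For zero-one tables see
\citealp[Theorem 3.1]{HT}.) Conversely, let $C$ be chordless, set all bounds to
one, and fill every cell that has an end outside $C$. This gives a fiber of two
positive tables that differ by $[C]$. From now on the cells are unbounded.
\end{remark}

For a table $x$, let $D_x$ be the digraph with an arc from the row to the
column of every edge, and with the reverse arc whenever $x$ is positive on that
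edge. A loop $C$ satisfies $x+[C]\ge 0$ exactly when it is a directed cycle of
$D_x$. If $x$ is positive, we fix for each vertex $v$ a neighbor $\pi(v)$, its
\emph{partner}, such that $x$ is positive on the edge between them. A vertex
and its partner lie in the same strong component of $D_x$.

\begin{definition}
Let $C$ be a loop of degree $m\ge 3$ and $x$ a table with $x+[C]\ge 0$. The
pair $(x,C)$ is \emph{critical} if $x$ and $x+[C]$ are not connected by loops
of degree less than $m$.
\end{definition}

If $d(G)=m\ge 3$, there is a critical pair of degree $m$ with $x$ positive,
since otherwise every step of degree $m$ could be replaced by steps of smaller
degree. The same holds for $\drow(G)$, with $x$ having positive row sums.

\section{Markov subbases and reduced patterns} \label{sec-main}

A set $U$ of vertices is independent when its rows and its columns cross only
in structural zeros. It may consist of rows only, or of columns only.
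Independent sets are known to describe the facets of the cone of margins
\citep{VV}, and they lead to the following definition.

\begin{definition}
For an independent set $U$, possibly empty, the \emph{reduction} $G_U$ is
obtained from $G$ by deleting $U\cup N(U)$ and discarding isolated vertices.
Let $h(G)$ be the least $k\ge 2$ such that, for every $U$, the lattice of $G_U$
is generated by the loops of $G_U$ of degree at most $k$.
\end{definition}

The reductions are the subtables into which positive fibers split, in the
following sense.

\begin{proposition} \label{faces}
\begin{enumerate}
\item[(a)] For every reduction, $d(G_U)\le d(G)$.
\item[(b)] Let $x$ be positive, let $K$ be a strong component of $D_x$, and let
$F$ be the set of vertices reachable from $K$. Let $U$ consist of the columns
outside $F$ and the rows in $F\setminus K$. Then $U$ is independent, $G_U$ is
the subgraph induced by $K$, and $x$ restricts to a positive table on $G_U$.
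\end{enumerate}
\end{proposition}

\begin{proof}
(a) Add the discarded isolated vertices to $U$. This changes neither $N(U)$ nor
$G_U$. Extend a positive table on $G_U$ by putting $1$ on every edge that meets
$U$, and $0$ on the remaining edges. The result is positive, and its margins
have the same total on $U$ as on $N(U)$. In every table of its fiber, the edges
meeting $U$ therefore exhaust the margins of $N(U)$. So these tables are
supported on two vertex-disjoint graphs, namely $G_U$ and the graph of edges
meeting $U$. A loop between two such tables lies in one of the two graphs.
Hence a connecting path in $G$ restricts to one in $G_U$.

(b) All neighbors of a row in $F$ lie in $F$, so $U$ is independent and no row
of $K$ is adjacent to $U$. A row of $F$ adjacent to a column of $K$ lies in
$K$, so no column of $K$ is adjacent to $U$. Each row outside $F$ and each
column in $F\setminus K$ has its partner in $U$. Finally, the partners of the
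vertices of $K$ lie in $K$.
\end{proof}

\begin{example} \label{wheel}
Let $G$ be a cycle of length $2m\ge 6$ together with one more row $u$, adjacent
to all columns. A Markov basis needs a move of degree $m$, but $d(G)=2$ by
Theorem \ref{rows} below. Now add a column $j$ adjacent only to $u$. The basic
moves still generate the lattice of the new pattern. However, its reduction by
$\{j\}$ is the bare cycle, so moves of degree $m$ are needed even for positive
margins.
\end{example}

Our main theorem shows that a large value of $d(G)$ always comes from a lattice
obstruction in some reduction.

\begin{theorem} \label{main}
For every pattern $G$,
\[
h(G)\le d(G)\le 3\,h(G) .
\]
In particular, if the basic moves connect all fibers with positive margins,
then they generate the lattice of every reduction. Conversely, if they generate
all these lattices, then the loops of degree at most six connect all fibers
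with positive margins.
\end{theorem}

The proof uses the next proposition, which extends the usual argument of
splitting a loop along a chord. Given a critical pair $(x,C)$, an \emph{ear} is
a walk $P$ from a row of $C$ to a column of $C$ such that $x+[P]\ge 0$ and
$[P]$ is nonnegative on the edges of $C$. We call a path in $C$ a
\emph{segment}.

\begin{proposition} \label{ears}
Let $(x,C)$ be critical and $t\ge 2$. Let $P_1,\dots,P_s$ be ears of length at
most $t+1$ with $\|[P_i]-[P_k]\|\le t$ for all $i,k$. If they have the same
first vertex, then their last vertices lie on a segment of length at most $t$.
The same holds with first and last interchanged.
\end{proposition}

\begin{proof}
Let $m$ be the degree of $C$. Let $A_i$ be the directed segment from the first
to the last vertex of $P_i$, and let $\delta_i$ be its length. We may assume
$1\le\delta_1\le\dots\le\delta_s\le 2m-1$. The segments $A_i$ have a common
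end, so they are nested. Put
\[
y_i=x+[C]-[A_i]+[P_i] .
\]
This vector has the margins of $x$. It is nonnegative, because $[C]-[A_i]$ is
the vector of a directed segment and $P_i$ is an ear. Moreover,
\begin{align*}
\|x+[C]-y_1\| &\le \delta_1+t+1 ,\\
\|y_i-y_{i+1}\| &\le \delta_{i+1}-\delta_i+t ,\\
\|y_s-x\| &\le 2m-\delta_s+t+1 .
\end{align*}
Since $(x,C)$ is critical, \eqref{close} shows that one of these bounds is at
least $2m$. Thus $\delta_1\ge 2m-1-t$, or $\delta_{i+1}-\delta_i\ge 2m-t$ for
some $i$, or $\delta_s\le t+1$. In each case the residues of the $\delta_i$
modulo $2m$ lie in a cyclic interval of length at most $t$.
\end{proof}

\begin{corollary} \label{fork}
Let $(x,C)$ be critical.
\begin{enumerate}
\item[(a)] The loop $C$ is chordless.
\item[(b)] Suppose that a row $u$ outside $C$ has a positive count in a column
adjacent to a row of $C$. Then the neighbors of $u$ on $C$ lie on a segment of
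length two.
\end{enumerate}
\end{corollary}

\begin{proof}
Take $t=2$. For (a), use the edges from one row of $C$ to its neighbors on $C$.
For (b), let $q$ be the column and $a$ an adjacent row of $C$, and use the ears
$a,q,u,b$, where $b$ runs over the neighbors of $u$ on $C$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
Every move of $G_U$ is the difference of two positive tables on $G_U$. By
Proposition \ref{faces}(a), it is an integer combination of loops of $G_U$ of
degree at most $d(G)$. This proves the lower bound.

For the upper bound we may assume that $m=d(G)\ge 7$. Let $(x,C)$ be a critical
pair of degree $m$ with $x$ positive. We construct a reduction that contains
$C$, and a linear form on its lattice that vanishes on all loops of degree less
than $m/3$ but not on $[C]$. This gives $h(G)\ge m/3$.

\emph{The reduction.} Call a vertex \emph{near} if it has a neighbor on $C$,
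and \emph{far} otherwise. The vertices of $C$ are near. Let $B$ be the set of
far columns that are partners of near rows. Let $A$ be the set of far rows that
are partners of near columns and have no neighbor in $B$. Extend the
independent set $A\cup B$ to a maximal independent set $U$ of far vertices.
Then $H=G_U$ contains $C$, and all its vertices are near.

\emph{Walks into rows.} For each row $u$ of $H$ we choose a walk of length at
most two from a row $a(u)$ of $C$ to $u$. If $u$ lies on $C$, we take the
trivial walk, with $a(u)=u$. Otherwise $\pi(u)\notin B$, since $u$ was not
deleted. So $\pi(u)$ is near, and we take $a(u),\pi(u),u$, where $a(u)$ is a
neighbor of $\pi(u)$ on $C$.

\emph{Walks out of columns.} For each column $j$ of $H$ we choose a walk of
length at most four from $j$ to a column $b$ of $C$. If $j$ lies on $C$, we
take the trivial walk. Otherwise let $w=\pi(j)$. If $w$ is near, we take
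$j,w,b$. If $w$ is far, then $w\notin A$, since $j$ was not deleted. So $w$ has
a neighbor $q\in B$, and $q=\pi(u')$ for a near row $u'$. This row is outside
$C$ because $q$ is far. We take $j,w,q,u',b$.

\emph{The ears.} Fix a column $j$ of $H$. For each neighbor $u$ of $j$ in $H$,
let $P_u$ consist of the walk into $u$, the step from $u$ to $j$, and the walk
out of $j$. Its steps from a column to a row are among $(\pi(u),u)$,
$(j,\pi(j))$ and $(q,u')$. Each of those that occur uses an edge with a
positive count and with an end outside $C$. The third differs from the first
two, because $q$ is far while $\pi(u)$ and $j$ are near. The first two coincide
only if they use the edge between $u$ and $j$, and then the step from $u$ to
$j$ cancels one of them. Hence $P_u$ is an ear.

These ears have length at most seven and end with the same walk out of $j$,
before which each has at most three steps. Proposition \ref{ears} with $t=6$
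shows that the rows $a(u)$, for the neighbors $u$ of $j$ in $H$, lie on a
segment of length at most six.

\emph{The linear form.} Identify the vertices of $C$, in order, with $\Z/2m\Z$.
For each column $j$ of $H$, choose $c(j)\in\Z/2m\Z$ within distance three of
all these $a(u)$. For each edge $(u,j)$ of $H$, define an integer $\alpha_{uj}$
by
\[
\alpha_{uj}\equiv c(j)-a(u) \pmod{2m}, \qquad |\alpha_{uj}|\le 3 ,
\]
and put $\alpha(z)=\sum\alpha_{uj}z_{uj}$. A move $z$ of $H$ has zero margins,
so $\alpha(z)\equiv 0\pmod{2m}$. If its degree is less than $m/3$, then
$|\alpha(z)|\le 3\|z\|<2m$, and so $\alpha(z)=0$.

On the other hand, let $u,j,u'$ be consecutive vertices of $C$, with $j$ a
column. They contribute $\alpha_{uj}-\alpha_{u'j}$ to $\alpha([C])$. This
number is congruent to $2$ modulo $2m$ and has absolute value at most six, so
it equals $2$. Thus $\alpha([C])=2m\ne 0$.
\end{proof}

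\section{The lattice condition is not sufficient} \label{sec-lock}

One might expect that $h(G)=d(G)$ always holds. The following pattern shows
that it does not. Rows and columns are numbered from $0$ to $11$, and the
structural zeros are marked by $0$.
\begin{equation} \label{lockmatrix}
\left(\begin{array}{cccccccccccc}
\bu&\bu&\bu&\bu&0&\bu&\bu&\bu&0&0&0&0\\
0&\bu&\bu&\bu&\bu&\bu&0&0&0&0&0&0\\
0&0&\bu&\bu&\bu&\bu&0&0&0&0&0&0\\
0&0&0&\bu&\bu&\bu&\bu&\bu&0&\bu&\bu&0\\
0&0&0&0&\bu&\bu&\bu&\bu&0&\bu&\bu&\bu\\
0&0&0&0&0&\bu&\bu&\bu&\bu&\bu&0&0\\
0&0&0&0&0&0&\bu&\bu&\bu&\bu&0&0\\
0&\bu&\bu&0&0&0&0&\bu&\bu&\bu&\bu&\bu\\
0&\bu&\bu&\bu&0&0&0&0&\bu&\bu&\bu&\bu\\
\bu&\bu&0&0&0&0&0&0&0&\bu&\bu&\bu\\
\bu&\bu&0&0&0&0&0&0&0&0&\bu&\bu\\
\bu&\bu&\bu&\bu&0&\bu&\bu&0&0&0&0&\bu
\end{array}\right)
\end{equation}

\begin{theorem} \label{lock}
The pattern \eqref{lockmatrix} has $h(G)=2$ and $d(G)\ge 3$.
\end{theorem}

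\begin{proof}
For $i\ne j$, at least one of the cells $(i,j)$ and $(j,i)$ is a structural
zero. So no basic move applies to the identity table. Its fiber contains
another table, obtained by moving the counts in rows $1,5,9$ to columns
$5,9,1$. Hence $d(G)\ge 3$.

To compute $h(G)$, let $\widetilde G$ have rows $r_i$ and columns $j$, for
$i,j\in\Z$, with
\begin{align*}
N(r_0)&=[0,7]\setminus\{4\}, & N(r_1)&=[1,5],\\
N(r_2)&=[2,5], & N(r_3)&=[3,10]\setminus\{8\},
\end{align*}
and $N(r_{i+4})=N(r_i)+4$. Then $G$ is the quotient of $\widetilde G$ by the
translation by $12$. A closed walk of $G$ lifts to a walk from a vertex to its
translate by $12w$, and we call $w$ its \emph{winding number}. Fix a reduction
$H=G_U$, and let $\widetilde H$ and $\widetilde U$ be the preimages of $H$ and
$U$. We freely use the symmetry given by translation by $4$.

\emph{Step 1: closed walks with winding number zero.} The neighbors of column
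$4$ are $r_1,\dots,r_4$, and they are all adjacent to column $5$. If both
columns lie in $\widetilde H$, each visit of a walk to $4$ can be replaced by a
visit to $5$. This changes its vector by a basic move or not at all. Let $H'$
be obtained from $\widetilde H$ by deleting each column $4n$ for which $4n+1$
lies in $\widetilde H$.

We claim that the neighborhood of each row of $H'$ is an interval in the
ordered set of columns of $H'$. Only the columns $4n$ are skipped by any row,
and column $4$ is skipped only by $r_{-1}$ and $r_0$. If $4$ lies in $H'$, then
$5$ was deleted by a row of $\widetilde U$ not adjacent to $4$. This row is
$r_{-1}$, $r_0$ or $r_5$. In each case, neither $r_{-1}$ nor $r_0$ has
neighbors in $H'$ on both sides of $4$. This proves the claim.

It follows that every cycle of $H'$ of length at least six has a chord: of the
two rows at its least column, the one leading to the larger column is adjacent
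to three of its columns. So the vector of every closed walk of $\widetilde H$
is a sum of basic moves. The same is then true for closed walks of $H$ with
winding number zero. The claim also shows that any two walks in $H'$ that are
unbounded in both directions lie in the same component. Hence all closed walks
of $H$ with nonzero winding number lie in one component.

\emph{Step 2: the other closed walks.} Suppose that $H$ has a closed walk with
nonzero winding number. By Step 1, it is enough to find a $4$-cycle of $H$ with
winding number one. Under our assumption, every interval of deleted columns is
\emph{bridged}, that is, some row of $\widetilde H$ has neighbors in
$\widetilde H$ on both sides of it.

A column of $\widetilde U$ must be a multiple of $4$, since otherwise it
deletes every row that could bridge it. The rows that could bridge $4$ are
$r_{-1},\dots,r_3$, and each of them is adjacent to $0$ or to $4$. Hence $U$
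contains at most one column.

Next we consider the rows of $\widetilde U$.
\begin{itemize}
\item The row $r_0$ deletes $[0,3]$ and $[5,7]$. A row with a neighbor below
$0$ is adjacent neither to $4$ nor to a column above $7$. So $[0,3]$ could not
be bridged.
\item The row $r_3$ deletes $[3,7]$, and no row joins a column below $3$ to a
column above $7$.
\item One of $r_1,r_2$ and one of $r_5,r_6$ together delete $[2,9]$, which
cannot be bridged for the same reason.
\end{itemize}
Up to symmetry, the rows of $U$ are therefore among $r_1,r_2$.

If $U$ has no rows, we may assume that $U\subseteq\{4\}$. Then the walk
$2,r_0,7,r_7,14$ gives the required cycle. If $U$ contains $r_1$ or $r_2$, then
$4\notin U$ by independence. Also $0\notin U$, because only $r_{-1}$ and $r_0$
can bridge $[2,5]$, and both are adjacent to $0$. Thus
$U\subseteq\{r_1,r_2,8\}$, and the walk $6,r_4,11,r_{11},18$ gives the required
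cycle.
\end{proof}

\section{Exact conditions for two classes of tables} \label{sec-exact}

We first assume only that the row sums are positive. This is the situation of
stratified sampling, where the row sums are set by design and a column may
turn out to be empty.

\begin{definition}
Let $C$ be a chordless loop of degree at least three, and let $W(C)$ be the set
of columns adjacent to some row of $C$. A row $u$ \emph{splits} $C$ if
$N(u)\subseteq W(C)$ and the neighbors of $u$ on $C$ do not lie on a segment of
length two.
\end{definition}

For degree three, the second condition says that $u$ is adjacent to all three
columns of $C$. For larger degrees it says that $u$ is adjacent to two
nonconsecutive columns of $C$.

\begin{theorem} \label{rows}
The basic moves connect all fibers with positive row sums if and only if every
chordless loop of degree at least three is split by some row. Otherwise
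$\drow(G)$ is the largest degree of such a loop that no row splits.
\end{theorem}

\begin{proof}
Let $(x,C)$ be critical, where $x$ has positive row sums. By Corollary
\ref{fork}(a), $C$ is chordless, so none of its own rows splits it. Any other
row $u$ with $N(u)\subseteq W(C)$ has a positive count in a column of $W(C)$.
By Corollary \ref{fork}(b), it does not split $C$. This gives the upper bound
on $\drow(G)$.

Conversely, let $C$ be chordless of degree $m\ge 3$ and split by no row. Divide
the rows into three classes:
\begin{enumerate}
\item[(1)] the rows with a neighbor outside $W(C)$;
\item[(2)] the other rows with no neighbor on $C$;
\item[(3)] the remaining rows, which include those of $C$.
\end{enumerate}
Define $x$ by giving each row a single count. It is placed outside $W(C)$ for
class (1), in any adjacent column for class (2), and in a column of $C$ for
class (3). The rows of $C$ use the negative cells of $[C]$.

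Consider any table in the fiber of $x$. The columns outside $W(C)$ are adjacent
only to class (1), so they take all counts of that class. The rows of class (2)
then exhaust the columns of $W(C)$ outside $C$. Thus the rows of class (3) and
the columns of $C$ have counts only in the subgraph $H$ that they induce. A
loop between two tables of the fiber lies in $H$ or is disjoint from it.

In $H$, each row is adjacent to one column or to two consecutive columns of
$C$. So a loop of $H$ of degree less than $m$ is a basic move on two rows with
the same two neighbors. Fix consecutive columns $j,j'$ of $C$, and add up the
counts in column $j$ of the rows of $H$ adjacent to both. This total is
preserved by those basic moves and changed by $[C]$. Hence $(x,C)$ is critical
and $\drow(G)\ge m$.
\end{proof}

We now return to positive margins on both sides, and treat tables with few
structural zeros. For a structural zero $(i,j)$, write $G_{ij}$ for the
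reduction by row $i$ and column $j$. It uses only the other rows with a
structural zero in column $j$ and the other columns with a structural zero in
row $i$.

\begin{theorem} \label{sparse}
Suppose that ${\mathcal X}_0$ is nonempty, that every row and every column
contains at most $\Delta$ structural zeros, and that
$\min\{I,J\}>\Delta(2\Delta+1)$. Then
\[
d(G)=\max_{(i,j)\in{\mathcal X}_0} d(G_{ij}) ,
\]
and each $G_{ij}$ has at most $\Delta-1$ rows and $\Delta-1$ columns.
\end{theorem}

\begin{proof}
One inequality is Proposition \ref{faces}(a). For the other, let $m=d(G)\ge 3$,
and let $(x,C)$ be a critical pair of degree $m$ with $x$ positive. Let $K$ be
the strong component of $D_x$ containing $C$, and let $F$ be the set of
vertices reachable from it.

We claim that some column lies outside $F$. Suppose not, and call a column
\emph{far} if it is outside $W(C)$. A row of $C$ has a structural zero in each
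far column and, as $C$ is chordless, in some column of $C$. So there are at
most $\Delta-1$ far columns. For each of them choose a shortest directed path
\[
r_0,\,c_1,\,r_1,\,c_2,\dots,r_{l-1},\,c_l
\]
from the set of rows of $C$ to that column. By minimality, the rows
$r_1,\dots,r_{l-1}$ are outside $C$ and the columns $c_2,\dots,c_l$ are far.
These paths, together with any three columns of $C$, involve at most
$2(\Delta-1)+3=2\Delta+1$ columns. Since $I>\Delta(2\Delta+1)$, some row $u$ is
adjacent to all of them. It is outside $C$, because $C$ is chordless.

By Corollary \ref{fork}(b), the positive counts of $u$ are all in far columns.
Take the path to one of these, and let $k\ge 2$ be least such that $u$ has a
positive count in $c_k$. Then $u$ differs from $r_1,\dots,r_{k-1}$. For
$p=k-1,\dots,1$ in turn, apply the basic move that shifts a count of $u$ from
$c_{p+1}$ to $c_p$ and a count of $r_p$ from $c_p$ to $c_{p+1}$. These moves
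involve no row of $C$, so they can also be applied to $x+[C]$. We obtain a
critical pair $(x',C)$ in which $u$ has a positive count in $c_1\in W(C)$. This
contradicts Corollary \ref{fork}(b), and the claim follows.

Let $j$ be a column outside $F$. Transposing the table reverses $D_x$, so the
same argument gives a row that cannot reach $K$. This row is adjacent to no
column of $K$, so $K$ has at most $\Delta$ columns. On the other hand, $F$
contains all neighbors of a row of $C$, and hence at least $J-\Delta>\Delta$
columns. So $F\setminus K$ contains a column and its partner, a row $i$.

The independent set $U$ of Proposition \ref{faces}(b) contains both $i$ and
$j$. Hence $(i,j)\in{\mathcal X}_0$, and $G_U$ is a reduction of $G_{ij}$. The
restriction of $(x,C)$ to $G_U$ is a critical pair with a positive table.
Therefore $m\le d(G_U)\le d(G_{ij})$.
\end{proof}

For $\Delta=1$, the theorem says that the basic moves suffice when $I,J\ge 4$,
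which is the result of \citet{AT}. For any fixed $\Delta$, it gives a finite
list of local obstructions for large tables. The first one appears at
$\Delta=4$.

\begin{corollary}
Suppose that $I,J\ge 37$ and that every row and every column contains at most
four structural zeros. The basic moves connect all fibers with positive margins
if and only if no four rows and four columns, in any order, form the subtable
\[
\begin{pmatrix}
0&0&0&0\\
0&0&\bu&\bu\\
0&\bu&0&\bu\\
0&\bu&\bu&0
\end{pmatrix} .
\]
\end{corollary}

\begin{proof}
Each $G_{ij}$ has at most three rows and three columns. By Corollary
\ref{fork}(a), $d(G_{ij})>2$ only if $G_{ij}$ is a chordless hexagon, and the
hexagon has $d=3$. The displayed subtable, with $(i,j)$ in its upper left
corner, says exactly that $G_{ij}$ is this hexagon.
\end{proof}

\section{The complexity of recognizing Markov subbases} \label{sec-hard}

The conditions in Theorems \ref{main} and \ref{rows} involve exponentially many
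independent sets or loops. The next theorem shows that some difficulty of this
kind is unavoidable, even for a rough estimate of the degree.

\begin{theorem} \label{hard}
Fix $\varepsilon>0$. From a {\rm 3-CNF} formula $\Phi$ one can construct in
polynomial time an $I\times J$ pattern $G$ such that
\begin{itemize}
\item if $\Phi$ is unsatisfiable, then $h(G)=d(G)=\drow(G)=2$;
\item if $\Phi$ is satisfiable, then all three numbers are at least
$(1-\varepsilon)\max\{I,J\}$.
\end{itemize}
In particular, it is coNP-hard to decide whether the basic moves connect all
fibers with positive margins. For positive row sums the question is
coNP-complete.
\end{theorem}

\begin{proof}
Let $\Phi$ have $s$ clauses, and let $m\ge\max\{s,3\}$. The columns of $G$ are
the \emph{base columns} $c_1,\dots,c_m$, with $c_{m+1}=c_1$, and one
\emph{label} for each occurrence of a literal in $\Phi$. Two labels are
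\emph{contradictory} if their literals are negations of each other. The rows
have the following neighborhoods:
\begin{itemize}
\item $\{c_i,c_{i+1},\ell\}$, for each $i\le s$ and each label $\ell$ of clause
$i$;
\item $\{c_i,c_{i+1}\}$, for each $i$ with $s<i\le m$;
\item $\{c_1,\dots,c_m\}\cup L$, for each set $L$ of at most five labels that
contains a contradictory pair. We call these rows \emph{guards}.
\end{itemize}
Then $I,J\le m+3s+(3s)^5$. We can therefore choose $m$ of polynomial size with
$m\ge(1-\varepsilon)\max\{I,J\}$.

Suppose that $\Phi$ is satisfiable. Fix a satisfying assignment, choose one
true label in each clause, and let $U$ consist of all other labels. The chosen
labels contain no contradictory pair, so every guard has a neighbor in $U$.
Hence $G_U$ is a cycle of length $2m$ with the chosen labels attached as
leaves, and $h(G)\ge m$.

Suppose that $\Phi$ is unsatisfiable, and let $C$ be a chordless loop of degree
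at least three. We show that $W(C)$ contains all base columns and a
contradictory pair. This is clear if $C$ contains a guard. Otherwise $C$
contains no label, since a label has only one neighbor that is not a guard. So
$C$ passes once around the base columns, and its rows select one label from
each clause. As $\Phi$ is unsatisfiable, two of these labels are contradictory.

Now take any three columns of $C$, and let $L$ consist of the labels among them
and this contradictory pair. The guard defined by $L$ splits $C$. By Theorem
\ref{rows}, $\drow(G)=2$. In both cases the remaining assertions follow from
$h(G)\le d(G)\le\drow(G)$.

Finally, a chordless loop that no row splits is a certificate for $\drow(G)>2$
that can be checked in polynomial time.
\end{proof}

The pattern in Theorem \ref{lock} is the only kind of gap between $h$ and $d$
that we have found. This suggests the following question.

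\begin{problem} \label{open}
Is $d(G)\le h(G)+1$ for every pattern $G$? In particular, do the loops of
degree at most three connect all fibers with positive margins whenever
$h(G)=2$?
\end{problem}

\section{Discussions}

Theorem \ref{main} reduces the connectivity of all fibers with positive
margins, up to a factor of three in the degree, to integer linear algebra on
explicit subtables. It needs neither a primary decomposition nor the assumption
that an ideal is radical. Theorems \ref{rows} and \ref{sparse} give exact
answers for stratified samples and for large tables with few structural zeros
in each row and column. In the second case the condition can be checked one
structural zero at a time.

For general patterns, Theorem \ref{lock} shows that the lattice condition does
not decide whether the basic moves suffice, and Theorem \ref{hard} shows that
no polynomial-time condition does unless $\mathrm{P}=\mathrm{NP}$. The exact
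complexity remains open. A critical pair $(x,C)$ stays critical when counts are
removed from $x$, as long as $x+[C]\ge 0$. So it is enough to test positive
tables of total at most $I+J$, and the problem lies in PSPACE. We do not know
whether it lies in coNP.

\begin{thebibliography}{99}

\bibitem[Aoki and Takemura(2005)]{AT}
Aoki, S. and Takemura, A. (2005). Markov chain Monte Carlo exact tests for
incomplete two-way contingency tables. \emph{J. Stat. Comput. Simul.} 75,
787--812.

\bibitem[Bonamy et al.(2019)]{Bon}
Bonamy, M., Bousquet, N., Heinrich, M., Ito, T., Kobayashi, Y., Mary, A.,
M\"uhlenthaler, M. and Wasa, K. (2019). The perfect matching reconfiguration
problem. arXiv:1904.06184.

\bibitem[Bunea and Besag(2000)]{BB}
Bunea, F. and Besag, J. (2000). MCMC in $I\times J\times K$ contingency tables.
\emph{Fields Inst. Commun.} 26, 25--36.

\bibitem[Chen et al.(2006)]{CDS}
Chen, Y., Dinwoodie, I.~H. and Sullivant, S. (2006). Sequential importance
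sampling for multiway tables. \emph{Ann. Statist.} 34, 523--545.

\bibitem[Chen et al.(2010)]{CDY}
Chen, Y., Dinwoodie, I.~H. and Yoshida, R. (2010). Markov chains, quotient
ideals and connectivity with positive margins. In \emph{Algebraic and Geometric
Methods in Statistics}. Cambridge University Press.

\bibitem[Diaconis and Sturmfels(1998)]{DS}
Diaconis, P. and Sturmfels, B. (1998). Algebraic algorithms for sampling from
conditional distributions. \emph{Ann. Statist.} 26, 363--397.

\bibitem[Dyer et al.(2017)]{DJM}
Dyer, M., Jerrum, M. and M\"uller, H. (2017). On the switch Markov chain for
perfect matchings. \emph{J. ACM} 64, Article 12.

\bibitem[Hara and Takemura(2009)]{HT}
Hara, H. and Takemura, A. (2009). Connecting tables with zero-one entries by a
subset of a Markov basis. arXiv:0908.4461.

\bibitem[Hara et al.(2010)]{HTY}
Hara, H., Takemura, A. and Yoshida, R. (2010). On connectivity of fibers with
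positive marginals in multiple logistic regression. \emph{J. Multivariate
Anal.} 101, 909--925.

\bibitem[Kahle et al.(2014)]{KRS}
Kahle, T., Rauh, J. and Sullivant, S. (2014). Positive margins and primary
decomposition. \emph{J. Commut. Algebra} 6, 173--208.

\bibitem[Kang and Legrand-Duchesne(2026)]{KL}
Kang, R.~J. and Legrand-Duchesne, C. (2026). Dirac's theorem and the switch
geometry of perfect matchings. arXiv:2604.17911.

\bibitem[Ohsugi and Hibi(1999)]{OH}
Ohsugi, H. and Hibi, T. (1999). Koszul bipartite graphs. \emph{Adv. in Appl.
Math.} 22, 25--28.

\bibitem[Rapallo and Yoshida(2010)]{RY}
Rapallo, F. and Yoshida, R. (2010). Markov bases and subbases for bounded
contingency tables. \emph{Ann. Inst. Statist. Math.} 62, 785--805.
arXiv:0905.4841.

\bibitem[Valencia and Villarreal(2006)]{VV}
Valencia, C.~E. and Villarreal, R.~H. (2006). Explicit representations of the
edge cone of a graph. \emph{Int. J. Contemp. Math. Sci.} 1, 53--66.

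\bibitem[Yoshida(2010)]{Y}
Yoshida, R. (2010). Open problems on connectivity of fibers with positive
margins in multi-dimensional contingency tables. \emph{J. Algebr. Stat.} 1,
13--26.

\end{thebibliography}

\end{document}
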